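# THE ONSET OF FEATURE SPARSITY IN THE MARGIN PROGRAMME FOR MODULAR ADDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The margin of a product network on addition modulo a prime $p$ is governed by a programme that splits a budget over frequencies. Its one parameter is $s=\nu/b$, the ratio of the homogeneity degree to the norm exponent. Optimal splits are known to use every frequency at $s=1$, and $\Theta(\log p)$ frequencies at each fixed $s>1$. We study the transition between the two. Write $\varepsilon=s-1$.

The optimum first omits a frequency at $\varepsilon=(1+o(1))/((1-\ln2)p)$, where its amplitudes jump from flat to a raised cosine. The previous bound was $O(1/\log p)$. Sparsity begins much later. For $\varepsilon\le p^{-\alpha}$, with any fixed $\alpha>0$, the number of frequencies holding 99% of the amplitude has order $p$, $\varepsilon^{-3/2}$, $(p/\varepsilon)^{1/2}$ and $\varepsilon^{-2}$ in turn. The breaks are at $\varepsilon=p^{-2/3}$, $p^{-1/2}$ and $p^{-1/3}$. These four laws also hold for all sufficiently wide maximum-margin product networks of fixed degree, with interference allowed. Finally, for $s\le2$ we reduce the constant in the $O(\log p)$ bound on the programme's exact support from $O(4^{1/\varepsilon})$ to $O(\varepsilon^{-3})$, and show that it cannot be reduced below $\varepsilon^{-2+o(1)}$.

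## 1 INTRODUCTION

Morwani et al. (2024) show that maximum-margin quadratic networks for modular addition use all frequencies when the norm is matched to the degree. Li et al. (2025) do the same for several operands. Anonymous (2027), cited below as [FS], treats every $L_{2,b}$ norm with $2\le b\le\nu$. That paper reduces the interference-free problem to a budget-splitting programme, whose maximizers have $\Theta(\log p)$ frequencies for fixed $s=\nu/b>1$.

These results leave open how a dense solution becomes a sparse one. With $\varepsilon=s-1$, Theorem 11 of [FS] places the count between a constant multiple of $\ln p$ and $9\cdot4^{1/\varepsilon}\ln p$. The upper bound is vacuous once $\varepsilon\le1/\ln p$. For the same reason, [FS] can confine the dense regime only to $\varepsilon=O(1/\log p)$, a bound it describes as loose.

We determine how far these bounds can be improved.

- **The end of the dense regime.** Programme maximizers use every frequency up to $\varepsilon\sim1/((1-\ln2)p)$, and no further (Theorem 7).
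- **Four power laws.** For polynomially small $\varepsilon$, we find up to constants the effective number of features, both of the programme and of wide maximum-margin product networks (Theorem 5, Corollary 6). For $p^{-2/3}<\varepsilon<p^{-1/3}$ its exponent is smaller than random sampling suggests. The matching allocations come from a quadric over a finite field.
- **The constant in the logarithmic law.** For small fixed $\varepsilon$ and large $p$, the exact count divided by $\ln p$ lies between $c\,\varepsilon^{-2}/\ln^3(2/\varepsilon)$ and $C\varepsilon^{-3}$ (Theorem 8).

## 2 PRELIMINARIES

Throughout, $p$ is an odd prime, $\rho=e^{2\pi i/p}$ and $F=\{1,\dots,(p-1)/2\}$. We write $s=1+\varepsilon$ and $r=1/s$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**The programme.** An *allocation* is a non-zero $y\in\mathbb R^F_{\ge0}$. With $\kappa_j(\delta)=1-\cos(2\pi j\delta/p)$, its *coverage* of the offset $\delta\in\mathbb Z_p$ is $\sum_jy_j\kappa_j(\delta)$. Put

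$$V_s(y):=\frac{\min_{\delta\ne0}\sum_jy_j\kappa_j(\delta)}{\|y\|_r},\qquad \|y\|_r:=\Big(\sum_jy_j^r\Big)^s,\qquad\Gamma_s(p):=\max_yV_s(y).$$

This is programme (2) of [FS] in scale-free form. We write $K^*(s,p)$ for the support size of a maximizer; our bounds hold for every maximizer. At $s=1$ the flat allocation is optimal and $\Gamma_1(p)=p/(p-1)$ ([FS], Corollary 14).

**Networks.** A product network on $n$ operands has logits $f(a_1,\dots,a_n)[c]=\sum_iw_i(c)\prod_tu_{it}(a_t)$ and degree $\nu=n+1$. Its norm $\|\theta\|_{2,b}$ is the $\ell_b$ norm of the Euclidean norms of its neurons. Its margin $h(\theta)$ is the least gap, over all inputs, between the logit of $\sum_ta_t$ and any other logit. Its amplitude at $j\in F$ is

$$A_j=2\,\big|\mathbb E_{a,c}\,f(a)[c]\,\rho^{-j(a_1+\dots+a_n-c)}\big|.$$

For $2\le b\le\nu$, $s=\nu/b$ and $B_p=2(2p\nu)^{-\nu/2}$, we use two facts from [FS] (Lemma 2, the proof of Theorem 4, and Proposition 9).

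**(N1)** Every product network has $h(\theta)\le\min_{\delta\ne0}\sum_jA_j\kappa_j(\delta)$ and $\|A\|_r\le B_p\|\theta\|_{2,b}^\nu$.

**(N2)** For every allocation $y$, some network of width $\nu|\mathrm{spt}(y)|$ and norm one has margin $\nu^{-\varepsilon}B_pV_s(y)$.

**Counting features.** Besides the support size, we use two counts that discount negligible amplitudes. The *participation ratio* $R(y):=(\sum_jy_j)^2/\sum_jy_j^2$ is one of the counts in the experiments of [FS]. For $0<\eta<1$, $K_\eta(y)$ is the least number of frequencies that hold a fraction $1-\eta$ of $\sum_jy_j$.

## 3 THEORETICAL APPROACH

### 3.1 EIGENVALUE AGAINST ENTROPY

Let $x=y/\sum_jy_j$. For $s>1$ define

$$\lambda(y):=\max_{\delta\ne0}\sum_jx_j\cos(2\pi j\delta/p),\qquad E(y):=\Big(\sum_jx_j^r\Big)^{1/(1-r)}.$$

Here $\lambda(y)$ is the second eigenvalue of the random walk on $\mathbb Z_p$ that steps by $j$ or $-j$ with probability $x_j/2$ each, and $\ln E(y)$ is a Rényi entropy. The definitions give

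$$V_s(y)=(1-\lambda(y))\,E(y)^{-\varepsilon},\qquad 0<1-\lambda(y)\le\Gamma_1(p).\tag{1}$$

Let $X$ equal $x_j$ with probability $x_j$. Monotonicity of the power means of $1/X$ gives

$$R(y)\le\exp\big(\mathbb E\ln(1/X)\big)\le E(y)\le|\mathrm{spt}(y)|.\tag{2}$$

By (1), halving $E$ gains a factor $2^\varepsilon$, which pays for an increase of order $\varepsilon$ in $\lambda$. We therefore ask how few frequencies can achieve $\lambda\le\varepsilon$.

### 3.2 THE COST OF A SMALL EIGENVALUE

For $0<t\le1$ define

$$\Phi_p(t):=\begin{cases}p,&t\le p^{-2/3},\\ t^{-3/2},&p^{-2/3}\le t\le p^{-1/2},\\ (p/t)^{1/2},&p^{-1/2}\le t\le p^{-1/3},\\ t^{-2},&p^{-1/3}\le t\le1,\end{cases}\qquad \Lambda_p(t):=\min\Big\{\ln p,\ \Big(1+\frac{\ln p}{\ln(2/t)}\Big)^2\Big\}.$$

The function $\Phi_p$ is continuous and non-increasing, while $t^2\Phi_p(t)$ and $\Lambda_p(t)$ are non-decreasing. If $t\le p^{-\alpha}$, then $1\le\Lambda_p(t)\le(1+1/\alpha)^2$.

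**Lemma 1** (moment bound)**.** *If $0<t\le1$ and $\lambda(y)\le t$, then $R(y)\ge\Phi_p(t)/12$.* (Proof: Appendix A.1.)

The exponents in Lemma 1 are known. A $d$-regular graph on $N$ vertices, with density bounded below $1/2$, has second adjacency eigenvalue of order at least $d^{1/2}$, $N/d$ and $d^{1/3}$ in three successive ranges of $d$ (Balla, 2021; Ihringer, 2023; Räty et al., 2023). For spherical codes, see Levenshtein (1979) and Balla (2024). We adapt these third-moment arguments to weights, because we need to bound $R$ rather than the support.

The main question is whether these bounds are attained in $\mathbb Z_p$. The standard extremal graphs come from finite geometries and use subspaces, whereas $\mathbb Z_p$ has no non-trivial proper subgroup. The next lemma gets around this.

**Lemma 2** (transfer to any prime)**.** *Let $N\ge p$ and $0\le t<1$. Let $W$ be a symmetric non-negative matrix indexed by $\{0,\dots,N-1\}$, with all row sums equal to $d>0$. Suppose $z^*Wz\le td\|z\|_2^2$ for all $z\in\mathbb C^N$ with $\sum_uz_u=0$. Put $\Delta=\{u-v:W_{uv}>0\}\subset\mathbb Z$. Then some allocation has $\lambda(y)\le t$ and $|\mathrm{spt}(y)|\le4|\Delta|$.*

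*Proof.* Draw $(u,v)$ with probability $W_{uv}/(dN)$. Independently draw $U,U'$, independent and uniform on $[0,1)$. Put

$$J=\lfloor p(u+U)/N\rfloor-\lfloor p(v+U')/N\rfloor.$$

Since $|J-p(u-v)/N|<2$, the variable $J$ takes at most $4|\Delta|$ values. Fix $\delta\ne0$ and let $z_u=\mathbb E_U\,\rho^{\delta\lfloor p(u+U)/N\rfloor}$. Then $|z_u|\le1$ and $\sum_uz_u=N\int_0^1\rho^{\delta\lfloor pw\rfloor}dw=0$. Hence

$$\mathbb E\,\rho^{\delta J}=z^*Wz/(dN)\le t.$$

In particular $\pi_0:=\Pr[J\equiv0\bmod p]<1$. Set $y_j=\Pr[J\equiv\pm j\bmod p]$ for $j\in F$. Then $\lambda(y)\le(t-\pi_0)/(1-\pi_0)\le t$. □

It now suffices to find a graph with a small second eigenvalue whose vertices can be numbered so that its edges have few distinct lengths.

**Lemma 3** (quadric allocations)**.** *Let $q$ be an odd prime, and let $k$ be an integer with $1\le k\le q-1$ and $(k+1)q^3\ge p$. Some allocation has $\lambda(y)\le1/(kq)$ and $|\mathrm{spt}(y)|\le64kq^2$.*

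*Informal proof* (Appendix A.2). Take the Cayley graph of $\mathbb F_q^4$ generated by an elliptic quadric cone with one line removed. Its non-trivial eigenvalues can be very negative, but none exceeds $q$. Keep $k+1$ parallel hyperplanes, and number their points by reading coordinates as base-$q$ digits. Carries multiply the number of edge lengths by only a constant, so Lemma 2 applies. □

**Theorem 4** (fewest frequencies)**.** *For every odd prime $p$ and $0<t\le1/2$,*

$$\tfrac1{12}\Phi_p(t)\ \le\ \min\{|\mathrm{spt}(y)|:\lambda(y)\le t\}\ \le\ C\Lambda_p(t)\Phi_p(t).$$

(Proof: Appendix A.3.)

The quadric graph is classical (Calderbank & Kantor, 1986). Sidel'nikov's binary codes have the analogous parameters at the break $t=p^{-1/2}$ (see Balla, 2024, Remark 4). Passing to an induced subgraph to reach the $N/d$ range is an idea of Räty et al. (2023). The rounding in Lemma 2 is a form of Fejér smoothing, which Bu et al. (2026) apply to Singer sets. For $t\ge p^{-1/3}$ we use the character sum estimate of Katz (1989), or random frequencies (Alon & Roichman, 1994). Our addition is attainment by weighted circulants of every prime order, up to constants at every polynomial scale.

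## 4 MODULAR ADDITION

**The effective number of features.** Put

$$K_{\rm eff}(s,p):=\big(\Gamma_1(p)/\Gamma_s(p)\big)^{1/\varepsilon}.$$

This equals $(p-1)/2$ when the flat allocation is optimal. Knowing $K_{\rm eff}$ up to a constant determines $\Gamma_s(p)$ up to a factor $1+O(\varepsilon)$.

**Theorem 5** (four power laws)**.** *Let $p$ be an odd prime and $1<s\le2$.*

1. *We have $\frac1{12}\Phi_p(\varepsilon)\le K_{\rm eff}(s,p)\le C\Lambda_p(\varepsilon)\Phi_p(\varepsilon)$.*
2. *Fix $\alpha>0$, $G\ge1$ and $0<\eta<1$. If $\varepsilon\le p^{-\alpha}$, then every allocation with $V_s(y)\ge G^{-\varepsilon}\Gamma_s(p)$, and so every maximizer, satisfies*
$$R(y)=\Theta_{\alpha,G}(\Phi_p(\varepsilon)),\qquad K_\eta(y)=\Theta_{\alpha,G,\eta}(\Phi_p(\varepsilon)).$$

*Informal proof* (Appendix B.1). In $V_s^{1/\varepsilon}$, raising $\lambda$ to $L\varepsilon$ costs a factor $e^L$. By Lemma 1 it saves a factor of only $O(L^2)$. So good allocations have $\lambda=O(\varepsilon)$, and Lemma 1 and Theorem 4 fix their entropy. □

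The theorem tolerates a loss $G^{-\varepsilon}$. The gap $\nu^{-\varepsilon}$ between (N1) and (N2) has this form, so the laws pass to networks without any hypothesis on interference.

**Corollary 6.** *Fix $\nu\ge3$, $\alpha>0$ and $0<\eta<1$. Let $2\le b<\nu$ and $\varepsilon=\nu/b-1\le p^{-\alpha}$. At any width $m\ge\nu(p-1)/2$, the amplitudes of every product network of maximum $L_{2,b}$-margin satisfy*

$$R(A)=\Theta_{\alpha,\nu}(\Phi_p(\varepsilon)),\qquad K_\eta(A)=\Theta_{\alpha,\nu,\eta}(\Phi_p(\varepsilon)).$$

*Proof.* Normalize the network. By (N2), $h(\theta)\ge\nu^{-\varepsilon}B_p\Gamma_s(p)>0$. By (N1), $A\ne0$ and $h(\theta)\le B_pV_s(A)$. Apply Theorem 5 with $G=\nu$. □

For example, take $\varepsilon=p^{-1/2}$. The sampling bound asks for order $\varepsilon^{-2}\ln p$ frequencies, more than exist. Yet every maximum-margin network in Corollary 6 puts 99% of its amplitude on $\Theta(p^{3/4})$ of them.

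**Where the dense regime ends.** Let $s_{\rm d}(p)$ be the supremum of the $s\ge1$ at which the flat allocation is a maximizer.

**Theorem 7** (sharp dense threshold)**.** *For $1\le s<s_{\rm d}(p)$, the flat allocation is the only maximizer up to scale. For $s>s_{\rm d}(p)$, every maximizer omits a frequency. As $p\to\infty$,*

$$s_{\rm d}(p)=1+\frac{1+o(1)}{(1-\ln2)\,p}.$$

*If $\varepsilon p$ tends to a finite limit larger than $1/(1-\ln2)$, then every maximizer, suitably scaled, satisfies*

$$\max_{j\in F}\big|y_j-\big(1-\cos(2\pi j\delta/p)\big)\big|\to0$$

*for some $\delta\ne0$ depending on the maximizer.*

*Informal proof* (Appendix B.2). The raised cosine gives up a fraction $1/p$ of the worst coverage and lowers the entropy by about $1-\ln2$. Any competitor is, after scaling, one minus a non-negative combination of cosines. Non-negativity of the amplitudes limits the large coefficients of this combination to total mass $1+o(1)$. Convexity then selects a single cosine. □

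[FS] computes the threshold at $p=7,11,13,17,19,23$. Its values give $p(s_{\rm d}-1)\approx3.84,\ 3.80,\ 3.71,\ 3.69,\ 3.69,\ 3.68$, in line with the scale $1/p$. The limit is $3.258\ldots$; we prove no rate of convergence.

**The constant in the logarithmic law.** We return to fixed $s$ and to the exact support.

**Theorem 8.** *For every odd prime $p$ and $1<s\le2$,*

$$K^*(s,p)\le1100\,\varepsilon^{-3}\ln p.$$

*There is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all primes $p\ge p_0(\varepsilon)$,*

$$K^*(s,p)\ge\frac{c\ln p}{\varepsilon^2\ln^3(2/\varepsilon)}.$$

(Proof: Appendix B.3.)

The upper bound combines the share floor of [FS] with the random halving step familiar from sparsification. The lower bound removes the heavy frequencies by a pigeonhole argument with frequency-dependent radii, a device also noted in [FS]. It then applies the spherical code bound of Kabatiansky & Levenshtein (1978) to the rest.

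## 5 DISCUSSION

The programme loses full support and becomes sparse at two different scales. The first frequency disappears at $\varepsilon\asymp1/p$, but the effective count remains of order $p$ until $\varepsilon\asymp p^{-2/3}$. The next two laws arise because the margin constrains the spectrum from one side only. An offset that is covered far more than necessary does no harm, and the quadric allocations exploit this. The sampling law $\varepsilon^{-2}$ takes over at $\varepsilon\asymp p^{-1/3}$.

**Limitations.** The four laws concern effective counts. For the exact support they give only lower bounds, since a maximizer might have many tiny amplitudes. When $\varepsilon$ is not polynomially small, Theorem 5(1) leaves a factor $\Lambda_p(\varepsilon)\le\ln p$, and Theorem 8 leaves the exponent between 2 and 3. Theorems 7 and 8 concern the programme, and we do not prove them for networks with interference. Our circulants are weighted, so Theorem 4 makes no claim about simple regular graphs. We do not analyse gradient descent.

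## APPENDIX

## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 1

Define a probability measure on $\mathbb Z_p$ by $\mu(0)=0$ and $\mu(\pm j)=x_j/2$. Let

$$Y(\delta)=\sum_j\mu(j)\rho^{j\delta},\qquad\sigma^2=\sum_j\mu(j)^2=\frac1{2R(y)}.$$

Then $Y(0)=1$, and $Y\le t$ elsewhere. For $\delta$ uniform on $\mathbb Z_p$, orthogonality gives $\mathbb EY=0$, $\mathbb EY^2=\sigma^2$ and $\mathbb EY^3=(\mu*\mu*\mu)(0)\ge0$.

*Case $t\ge p^{-1/2}$.* Put $a=\max\{t,(tp)^{-1/2}\}\le1$. Then $ta=1/\Phi_p(t)$ and $1/(ap)\le ta$. The function $(t-Y)(Y+a)^2$ is non-negative off zero and at least $-4$ at zero. So

$$-4/p\le\mathbb E\,(t-Y)(Y+a)^2\le ta^2-(2a-t)\sigma^2\le ta^2-a\sigma^2.$$

Hence $\sigma^2\le ta+4/(ap)\le5ta$, and $R(y)\ge\Phi_p(t)/10$.

*Case $p^{-2/3}\le t\le p^{-1/2}$.* The slack $\varphi(\delta)=t-Y(\delta)+(1-t)[\delta=0]$ is non-negative. Its transform $\hat\varphi(j)=\sum_\delta\varphi(\delta)\rho^{-j\delta}$ therefore satisfies

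$$\sum_j\hat\varphi(j)^3=p\,(\varphi*\varphi*\varphi)(0)\ge0.$$

Here $\hat\varphi(0)=tp+1-t\le2tp$, and $\hat\varphi(j)=1-t-p\mu(j)\le1-p\mu(j)$ for $j\ne0$. For $u\ge0$ we have $(1-u)^3\le1-u^3/4$, since the difference is $3u(1-u/2)^2$. Thus

$$\frac{p^3}4\sum_j\mu(j)^3\le8(tp)^3+p\le9(tp)^3.$$

By Cauchy–Schwarz, $\sigma^4\le\sum_j\mu(j)^3\le36t^3$. So $R(y)\ge t^{-3/2}/12$.

*Case $t<p^{-2/3}$.* Apply the previous case at $p^{-2/3}$. □

### A.2 PROOF OF LEMMA 3

Fix a non-square $\zeta\in\mathbb F_q$ and let

$$S=\{w\in\mathbb F_q^4:\ w_3\ne0,\ w_2w_3=w_0^2-\zeta w_1^2\}.$$

Note that $S=-S$.

**Eigenvalues.** Write $e(a)=e^{2\pi ia/q}$. The Cayley graph of $S$ has, at the character $\xi\ne0$, the eigenvalue

$$\sum_{w_3\ne0}e(\xi_3w_3)\sum_{w_0,w_1}e\Big(\xi_0w_0+\xi_1w_1+\frac{\xi_2}{w_3}(w_0^2-\zeta w_1^2)\Big).$$

If $\xi_2=0$, this is $0$ or $-q^2$. If $\xi_2\ne0$, complete the two squares. With $\chi$ the quadratic character and $a=\xi_2/w_3$, the two Gauss sums multiply to $\chi(a)\chi(-\zeta a)\chi(-1)q=-q$. The inner sum is therefore $-q\,e(\xi'w_3)$, where $\xi'=(\xi_1^2/\zeta-\xi_0^2)/(4\xi_2)$. The eigenvalue is then $q$ or $-q(q-1)$. In all cases it is at most $q$.

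**Restriction.** Represent coordinates by $0,\dots,q-1$, and number the vertex $w$ by $\sum_iw_iq^i$. Let $W$ be the adjacency matrix induced on the first $N=(k+1)q^3$ vertices, which are those with $w_3\le k$. A vertex has no neighbour in its own $w_3$-layer and exactly $q^2$ in each other layer. So the row sums are $d=kq^2$. Extending a zero-sum vector $z$ by zero to $\mathbb F_q^4$ gives

$$z^*Wz\le q\|z\|_2^2=\frac d{kq}\|z\|_2^2.$$

**Edge lengths.** Each element of $\Delta$ has the form $\sum_ie_iq^i$, where $|e_i|<q$, $1\le|e_3|\le k$ and $(e_i\bmod q)_i\in S$. There are $2k$ choices of $e_3$, at most $4q^2$ of $(e_0,e_1)$, and then at most two of $e_2$. So $|\Delta|\le16kq^2$. Lemma 2 finishes the proof. □

### A.3 PROOF OF THEOREM 4

The lower bound follows from Lemma 1 and (2). For $t\le p^{-2/3}$, the flat allocation gives the upper bound, as it has $\lambda=-1/(p-1)$.

**The range $p^{-2/3}\le t\le p^{-1/3}$.** Put $Q=\max\{t^{-1/2},(pt)^{1/2}\}=t\Phi_p(t)$, so that $1\le Q\le1/t$. By Bertrand's postulate there is a prime $q\in(2Q,4Q]$. Put $k=\lceil1/(tq)\rceil$.

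Since $1/t\le Q^2<q^2/4$, we have $k\le q/4+1\le q-1$. Also $kq^3\ge q^2/t\ge p$. So Lemma 3 applies. It gives $\lambda\le t$, with support at most

$$64kq^2\le64(q/t+q^2)\le1280\,Q/t=1280\,\Phi_p(t).$$

**The range $p^{-1/3}\le t\le1/2$.** We give one construction for each term of $\Lambda_p$.

First, draw $\lceil2t^{-2}\ln p\rceil$ frequencies independently and uniformly, and let $y$ count them. At a fixed $\delta\ne0$ each cosine has negative mean. By Hoeffding's inequality, their average exceeds $t$ with probability at most $1/p$. A union bound shows that, for any $t\in(0,1]$,

$$\text{some allocation has }\lambda(y)\le t\text{ and }|\mathrm{spt}(y)|\le\lceil2t^{-2}\ln p\rceil.\tag{3}$$

Second, we use the estimate of Katz (1989). If $\mathbb F_{q^\ell}=\mathbb F_q(\vartheta)$ with $\ell\ge2$, and $\chi$ is a non-trivial character of $\mathbb F_{q^\ell}^\times$, then

$$\Big|\sum_{a\in\mathbb F_q}\chi(\vartheta-a)\Big|\le(\ell-1)\sqrt q.$$

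Take $\ell=\lceil\ln p/\ln(1/t)\rceil\ge3$ and a prime $q\in(\ell^2/t^2,\,2\ell^2/t^2]$. Then $N=q^\ell-1\ge p$. Identify $\mathbb F_{q^\ell}^\times$ with $\mathbb Z_N$ by a discrete logarithm. Let $W$ be the adjacency matrix of the Cayley multigraph with the $2q$ generators $\pm\log(\vartheta-a)$.

Its row sums are $2q$, its non-trivial eigenvalues are at most $2(\ell-1)\sqrt q\le2qt$, and $|\Delta|\le4q$. Lemma 2 gives $\lambda\le t$ with support at most $32\ell^2/t^2$. Finally, $\ell\le1+2\ln p/\ln(2/t)$ because $t\le1/2$. □

## B PROOFS FOR SECTION 4

### B.1 PROOF OF THEOREM 5

Write $\Phi=\Phi_p(\varepsilon)$. For an allocation $y$, put $L=\max\{1,\lambda(y)/\varepsilon\}$. Lemma 1 at $t=L\varepsilon\le1$ and the monotonicity of $t^2\Phi_p(t)$ give

$$E(y)\ge R(y)\ge\frac{\Phi}{12L^2}.\tag{4}$$

By (1),

$$\Big(\frac{\Gamma_1}{V_s(y)}\Big)^{1/\varepsilon}=E(y)\Big(\frac{\Gamma_1}{1-\lambda(y)}\Big)^{1/\varepsilon}\ge\begin{cases}E(y),&L=1,\\ e^LE(y),&L>1.\end{cases}\tag{5}$$

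**Part 1.** Since $e^L\ge L^2$, (4) and (5) give $K_{\rm eff}\ge\Phi/12$.

If $\varepsilon\le p^{-2/3}$, the flat allocation gives $K_{\rm eff}\le(p-1)/2$. Otherwise $\Gamma_1^{1/\varepsilon}\le\exp(p^{2/3}/(p-1))\le3$. Take $y$ from Theorem 4 at $t=\varepsilon/2$. As $1-\varepsilon/2\ge2^{-\varepsilon}$, the identity in (5), together with (2), gives

$$K_{\rm eff}\le6|\mathrm{spt}(y)|\le C\Lambda_p(\varepsilon)\Phi.$$

**Part 2.** By hypothesis, the left side of (5) is at most $GK_{\rm eff}=O_{\alpha,G}(\Phi)$. Hence $E(y)=O_{\alpha,G}(\Phi)$. If $L>1$, then (4) and (5) also bound $e^L/L^2$, so $L=O_{\alpha,G}(1)$. Now (4) shows that $R=R(y)$ and $E=E(y)$ are both $\Theta_{\alpha,G}(\Phi)$.

By Cauchy–Schwarz, any $k$ frequencies have $x$-mass at most $\sqrt{k/R}$. So $K_\eta\ge(1-\eta)^2R$.

For the other direction, let $X$ be as in (2), so that $\mathbb E[RX]=1$. Using $(\ln u)_+\le u$,

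$$\mathbb E\Big(\ln\frac1{RX}\Big)_+=\mathbb E\ln\frac1{RX}+\mathbb E(\ln RX)_+\le\ln\frac ER+1.$$

Put $T=(1+\ln(E/R))/\eta=O_{\alpha,G,\eta}(1)$. By Markov's inequality, the frequencies with $x_j<e^{-T}/R$ have mass at most $\eta$. There are at most $e^TR$ others, so $K_\eta\le e^TR$. □

### B.2 PROOF OF THEOREM 7

**Step 1: change variables.** Let $\delta,\delta'\in F$. At the offset $\delta'$, the constant vector $1$ has coverage $p/2$, and the vector $(\cos(2\pi j\delta/p))_{j\in F}$ has coverage $-\frac p4[\delta=\delta']$. These cosine vectors are thus a basis of $\mathbb R^F$. So any $y$ can be written uniquely as

$$y_j=1-g(j),\qquad g(j)=\sum_{\delta\in F}z_\delta\cos(2\pi j\delta/p),$$

and its coverage at $\delta$ is $p/2+pz_\delta/4$.

Call $g$ *admissible* if all $z_\delta\ge0$ and $g(j)\le1$ for $j\ne0$. Scale each maximizer to have worst coverage $p/2$. The maximizers then correspond exactly to the admissible $g$ that minimize $\sum_{j\in F}(1-g(j))^r$. The flat allocation is $g=0$.

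**Step 2: there is a single threshold.** The ratio $V_s(y)/V_s(1)$ is the worst coverage of $y$, divided by $p/2$ and by the power mean of $y$ of order $r$. For non-constant $y$, this ratio increases strictly with $s$. So if the flat allocation is optimal at some $s$, it is uniquely optimal at every smaller $s$.

If $s>s_{\rm d}$, a minimizing $g$ is non-zero. Suppose $g<1$ on $F$. Then $(1\pm\xi)g$ are both admissible for small $\xi>0$, and by strict concavity one of them is better than $g$. Hence some $y_j$ vanishes.

**Step 3: rewrite the objective.** Let $\langle\cdot\rangle$ denote the average over $j\in\mathbb Z_p\setminus\{0\}$. Put $\tau=\varepsilon(p-1)$, $M=g(0)=\sum_\delta z_\delta$ and

$$\psi_r(u)=\frac{1-ru-(1-u)^r}{1-r},\qquad u\le1.$$

Since $\sum_{j\ne0}g(j)=-M$, we have $\sum_{j\ne0}(1-g(j))^r=p-1-r\mathcal J(g)$, where

$$\mathcal J(g):=\tau\langle\psi_r(g)\rangle-M.$$

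So the task is to maximize $\mathcal J$, and $\mathcal J(0)=0$.

We have $\psi_r(0)=\psi_r'(0)=0$ and $\psi_r(1)=1$. The second derivative $r(1-u)^{r-2}$ is positive and increasing. Hence $\psi_r$ is convex and $\psi_r(u)/u^2$ is increasing, which gives $\psi_r(u)\le u^2$.

As $r\to1$, $\psi_r$ tends to $\psi(u)=u+(1-u)\ln(1-u)$, uniformly on compact subsets of $(-\infty,1]$. The Fourier series $\ln(1-\cos\vartheta)=-\ln2-2\sum_{k\ge1}k^{-1}\cos k\vartheta$ gives

$$\frac1{2\pi}\int_0^{2\pi}\psi(\cos\vartheta)\,d\vartheta=1-\ln2=:c_0.$$

From now on, let $p\to\infty$ with $\tau\to\tau_\infty\in(0,\infty)$, and let $g$ maximize $\mathcal J$. Each single cosine is admissible. They all have the same value

$$\mathcal J_{\cos}=\tau c_0-1+o(1).$$

**Step 4: $M$ is bounded.** Comparison with $g=0$ gives $\sum_{j\in F}y_j^r\le|F|$. So $|F|+M/2=\sum_jy_j\le\|y\|_r\le|F|^s$, and $M=O(\ln p)$.

Non-negative coefficients give $\sum_{j\in\mathbb Z_p}g(j)^3\ge0$. For $u\le1$ we have $u^2\le1+u-u^3$, since the difference is $(1-u)(1+u)^2$. Hence $\langle g^2\rangle\le1+M^3/(p-1)=1+o(1)$. Now $\mathcal J(g)\ge0$ yields

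$$M\le\tau\langle g^2\rangle\le\tau+o(1).$$

**Step 5: reduce to mass at most one.** We use the positivity argument behind equation (7) of [FS], with frequencies and offsets exchanged. For $u\ge0$, the Fourier coefficients of $e^{u\cos\vartheta}$ are non-negative. The constant one, $I_0(u)$, satisfies $I_0(u)\ge1$ and $\ln I_0(u)\sim u$ as $u\to\infty$. Put $T=\sqrt{\ln p}$. Expanding the product and keeping only the constant terms gives, for large $p$,

$$\prod_\delta I_0(Tz_\delta)\le\frac1p\sum_{j\in\mathbb Z_p}e^{Tg(j)}\le e^T+\frac{e^{TM}}p\le2e^T.$$

Let $g_1$ collect the terms of $g$ with $z_\delta\ge T^{-1/2}$. Taking logarithms shows that $g_1(0)\le1+o(1)$. By Parseval, $\langle(g-g_1)^2\rangle\le MT^{-1/2}=o(1)$.

Put $\tilde g=g_1/\max\{1,g_1(0)\}$. Its coefficients $\tilde z_\delta\le z_\delta$ have total mass $\tilde M\le\min\{1,M\}$, and $\langle(g-\tilde g)^2\rangle=o(1)$. Off zero, both $g$ and $\tilde g$ take values in a fixed compact subset of $(-\infty,1]$. Uniform convergence and uniform continuity therefore give

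$$\langle\psi_r(g)\rangle=\langle\psi(\tilde g)\rangle+o(1).$$

**Step 6: apply convexity.** Since $\psi''(u)=1/(1-u)$, the function $\psi(u)-u^2/4$ is convex on $[-1,1]$. It vanishes at zero. Apply Jensen's inequality with weights $\tilde z_\delta$ on the cosines and $1-\tilde M$ on zero:

$$\langle\psi(\tilde g)\rangle-\tfrac14\langle\tilde g^2\rangle\le\tilde M\big(c_0-\tfrac18\big)+o(1).$$

As $\langle\tilde g^2\rangle=\frac12\sum_\delta\tilde z_\delta^2+o(1)$, we obtain

$$\mathcal J(g)\le(\tau c_0-1)\tilde M-(M-\tilde M)-\frac\tau8\Big(\tilde M-\sum_\delta\tilde z_\delta^2\Big)+o(1).\tag{6}$$

Both subtracted terms are non-negative.

*Suppose $\tau_\infty c_0<1$.* Then (6) and $\mathcal J(g)\ge0$ force $M\to0$. Once $M\le1$, convexity of $\psi_r$ gives $\mathcal J(g)\le M\mathcal J_{\cos}$, with no error term. For large $p$ we have $\mathcal J_{\cos}<0$, so $g=0$.

*Suppose $\tau_\infty c_0>1$.* Then $\mathcal J(g)\ge\mathcal J_{\cos}>0$ for large $p$, so the flat allocation is not optimal. Comparing this lower bound with (6) shows that $\tilde M$, $M$ and $\sum_\delta\tilde z_\delta^2$ all tend to one. Since $M\ge\max_\delta z_\delta\ge\sum_\delta\tilde z_\delta^2$, one coefficient of $g$ tends to one, and the sum of the others tends to zero. This is the stated profile.

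The two cases and Step 2 give $(p-1)(s_{\rm d}-1)\to1/c_0$. □

### B.3 PROOF OF THEOREM 8

Scale a maximizer so that its shares $w_j=y_j^r$ sum to one. Put $\Gamma=\Gamma_s(p)$ and $a_0=\Gamma^{1/\varepsilon}$. From (1), (2) and (3) at $t=\varepsilon/2$,

$$1/a_0\le18\,\varepsilon^{-2}\ln p.\tag{7}$$

**Upper bound.** At most $1/a_0$ shares exceed $a_0$. Deleting a frequency $j$ in the support gives $\Gamma-2y_j\le\Gamma(1-w_j)^s\le\Gamma(1-w_j)$. So $w_j\ge2^{-1/\varepsilon}a_0$, which is the share floor of [FS]. The rest of the support therefore lies in at most $1+1/\varepsilon$ classes of the form

$$S=\{j:a/2<w_j\le a\},\qquad a\le a_0.$$

Fix such a class, of size $k\ge1$, and choose independent uniform signs $(\sigma_j)_{j\in S}$. By Hoeffding's inequality, at each $\delta\in F$ the bound

$$\Big|\sum_{j\in S}\sigma_jy_j\kappa_j(\delta)\Big|\le a^s\sqrt{8k\ln p}$$

fails with probability at most $2/p$. So some choice of signs satisfies it at every offset.

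Form two vectors from $y$, replacing $y_j$ on $S$ by $(1+\sigma_j)y_j$ in one and by $(1-\sigma_j)y_j$ in the other. Their budgets $\sum_jy_j^r$ average to $1-(1-2^{r-1})\sum_{j\in S}w_j$. Since $1-2^{r-1}\ge(1-r)/2\ge\varepsilon/4$, one of them has budget at most $1-\varepsilon ka/8$. By the definition of $\Gamma$,

$$\Gamma-a^s\sqrt{8k\ln p}\le\Gamma(1-\varepsilon ka/8)^s\le\Gamma(1-\varepsilon ka/8).$$

As $a^\varepsilon\le\Gamma$, this gives $k\le512\,\varepsilon^{-2}\ln p$. Summing over the classes and adding (7) gives $K^*\le1100\,\varepsilon^{-3}\ln p$.

**Lower bound.** We use the bound of Kabatiansky & Levenshtein (1978). Fix $0<t\le1/2$ and put $\omega=\frac12((1-t^2)^{-1/2}-1)$. As $D\to\infty$, a set of unit vectors in $\mathbb R^D$ with pairwise inner products at most $t$ has size at most

$$\exp\big(D\,[(1+\omega)\ln(1+\omega)-\omega\ln\omega+o(1)]\big).$$

Since $\omega=\Theta(t^2)$, this is at most $\exp(CDt^2\ln(2/t))$ for $D\ge D_0(t)$.

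*Removing the heavy frequencies.* Put $a=1/(\varepsilon\ln p)$ and $H=\{j:w_j>a\}$. By (7), $a/a_0\le18\varepsilon^{-3}$. For $j\in H$, cut the unit circle into

$$n_j=\Big\lceil\pi\sqrt{2w_j^\varepsilon/(\varepsilon\Gamma)}\Big\rceil$$

equal arcs. We have $w_j^\varepsilon/\Gamma=(w_j/a_0)^\varepsilon\le18\varepsilon^{-3}w_j/a$. Hence $\ln n_j\le C(w_j/a)\ln(2/\varepsilon)$, and

$$\sum_{j\in H}\ln n_j\le C\varepsilon\ln(2/\varepsilon)\ln p\le\tfrac12\ln p$$

if $\varepsilon_0$ is small enough. By pigeonhole, there is a set $P\subset\mathbb Z_p$ of size at least $\sqrt p$ such that, for each $j\in H$, the points $\rho^{ju}$ with $u\in P$ lie in one arc.

For distinct $u,v\in P$ and $j\in H$, we get $y_j\kappa_j(u-v)\le2\pi^2y_j/n_j^2\le\varepsilon\Gamma w_j$. The total coverage of $u-v$ is at least $\Gamma$. Therefore

$$\sum_{j\notin H}y_j\kappa_j(u-v)\ge(1-\varepsilon)\Gamma.$$

*The remaining frequencies form a code.* Their mass $Z=\sum_{j\notin H}y_j$ is positive, and $Z\le a^\varepsilon\le\Gamma(18\varepsilon^{-3})^\varepsilon$. For $u\in P$, consider the unit vector $\big(\sqrt{y_j/Z}\,\rho^{ju}\big)_{j\notin H}$. These vectors lie in a real space of dimension at most $2K^*$. Their pairwise real inner products are at most

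$$1-(1-\varepsilon)(18\varepsilon^{-3})^{-\varepsilon}\le t:=\varepsilon+\varepsilon\ln(18\varepsilon^{-3}).$$

For small $\varepsilon_0$ we have $t\le1/2$, so

$$\tfrac12\ln p\le C\max\{2K^*,D_0(t)\}\,t^2\ln(2/t).$$

For $p\ge p_0(\varepsilon)$, the maximum must equal $2K^*$. Since $t^2\ln(2/t)\le C\varepsilon^2\ln^3(2/\varepsilon)$, the lower bound follows. □
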